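# What the TAP complexity counts when the modulus is dropped

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most calculations of the complexity of a mean-field spin glass weight each TAP solution by the sign of its Hessian determinant. We ask what the resulting number counts, for mixed $p$-spin models in zero field with Ising or spherical spins. Summed up to a free energy $f$ other than the paramagnetic one, it has a non-negative disorder average at every size $N\ge2$. If $f$ avoids a countable set and the annealed complexity at $f$ is positive, this average equals the mean number of *valleys*, the connected components of the sublevel set, up to an exponentially small relative error. Under the same conditions valleys, local minima and all solutions have the same annealed complexity. For the pure spherical model the identification with valleys also holds in a typical sample.

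## 1 Introduction

The metastable states of a mean-field spin glass are usually enumerated through the solutions of the Thouless–Anderson–Palmer (TAP) equations [1–3]. The counting formula contains the modulus of a determinant, and the classical calculations omit it.

Crisanti, Leuzzi and Rizzo [4] examined this step. They distinguished the density $\rho(f)$ of local minima obeying Plefka's criterion [5], the density $\rho_{\rm tot}(f)$ of all solutions, and the signed density $\tilde\rho(f)$. They treated $\tilde\rho$ as an auxiliary object, from which $\rho$ is recovered by testing its saddle points for stability. In the spherical $p$-spin model they showed that Plefka's criterion cannot replace this test. They also noted that for Ising spins the signs might reduce $\tilde\rho$ by an exponential factor [6].

Here we ask whether $\tilde\rho$ counts something by itself. Its integral up to $f$ is an Euler characteristic, which in general has no reason to be a number of objects. For the sublevel sets of the spherical $p$-spin *energy*, for instance, the mean Euler characteristic oscillates in sign above the threshold [7]. We show that the Onsager term prevents this for the TAP free energy. In the annealed average, at every non-exceptional level of positive complexity, the signed number counts connected components. The proof never computes the longitudinal eigenvalue, and it does not assume that the dominant saddle point is unique or supersymmetric.

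Section 2 states the results. Section 3 replaces the TAP solutions by a more convenient set of points, which are counted in Section 4. The dominant saddle points are studied in Section 5 and the proofs are completed in Section 6. Section 7 discusses the results and earlier work. The determinant estimates are in the Appendix.

## 2 How to read the signed count

Let $\xi(q)=\sum_{p\ge2}\gamma_p^2q^p$ be a non-zero polynomial, and let $H$ be the centred Gaussian polynomial on $\mathbb R^N$ with

$$\langle H(m)H(m')\rangle=N\xi(m\cdot m'/N).$$

Angular brackets denote the disorder average. Couplings with repeated indices are kept, so that this covariance is exact. The temperature is absorbed in $\xi$, and the model of [4] has $\xi=\beta^2q^p/2$. The model is *pure* if $\xi$ is a monomial.

With $q=|m|^2/N$, the TAP free energy in units of the temperature is

$$F(m)=-H(m)+U(m)-\frac N2\left[\xi(1)-\xi(q)-(1-q)\xi'(q)\right].\tag{1}$$

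* For Ising spins, $m\in[-1,1]^N$ and $U=\sum_iI(m_i)$, where $I'=\operatorname{artanh}$ and $I(0)=-\ln2$. We put $g_i=1-m_i^2$.
* For spherical spins, $q<1$ and $U=-\frac N2\ln(1-q)$. We put $g_i=1-q$.

A bar denotes the average over sites, so $\bar g=1-q$ in both cases. The argument $q$ of $\xi$ will be omitted. We write

$$y=\nabla U,\qquad a=(1-q)\xi'',\qquad x_{\rm P}=1-\xi''\,\overline{g^2}.$$

The TAP equations are $\nabla F=-\nabla H+y+am=0$, and Plefka's criterion is $x_{\rm P}\ge0$. Let $A=\nabla^2F$ and $f_0=F(0)/N$.

The (annealed) complexity at $f$ of a class of solutions is

$$\lim_{\epsilon\to0}\limsup_{N\to\infty}\frac1N\ln\big\langle\#\{\text{solutions in the class with }|F/N-f|\le\epsilon\}\big\rangle .$$

We write $\Sigma_{\rm tot}(f)$ for all solutions and $\Sigma_{\min}(f)$ for local minima. The signed count, which is the integral of $\tilde\rho$, is

$$\chi(f)=\sum_{\nabla F(m)=0,\ F(m)\le Nf}\operatorname{sign}\det A(m).$$

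Let $b_k(f)$ be the Betti numbers of $X(f)=\{F\le Nf\}$. A *valley* is a connected component of $X(f)$, so there are $b_0(f)$ valleys. Put $\vartheta=1$ if $f>f_0$ and $\vartheta=0$ if $f<f_0$.

**Theorem 1.** *For every $N\ge2$ and every $f\ne f_0$ we have $\langle\chi(f)\rangle\ge\vartheta$.*

**Theorem 2.** *There is a countable set $\mathcal E\ni f_0$, depending on $\xi$ and on the type of spins, such that the following holds whenever $f\notin\mathcal E$ and $\Sigma_{\rm tot}(f)>0$.*

*(a) $\langle\chi(f)\rangle=\exp[N\Sigma_{\rm tot}(f)+o(N)]$.*

*(b) For each $\epsilon>0$ there is $c>0$ such that, for large $N$, each of the following has average at most $e^{-cN}\langle\chi(f)\rangle$:*

* *$|\chi(f)-b_0(f)|$ and $\sum_{k\ge1}b_k(f)$;*
* *the number of valleys that are not contractible;*
* *the number of valleys that reach the level $N(f-\epsilon)$.*

*(c) $\Sigma_{\min}(f)=\Sigma_{\rm tot}(f)$.*

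*(d) For the pure spherical model with $p\ge3$, both $\chi(f)/\langle\chi(f)\rangle$ and $b_0(f)/\langle\chi(f)\rangle$ tend to $1$ in probability.*

By [4], part (c) can fail once the solutions with $x_{\rm P}<0$ have been removed. For spherical spins a stronger form of the criterion restores it. There $x_{\rm P}$ is a polynomial in $q$. Let $q_{\rm P}$ be its largest zero in $(0,1)$, or $0$ if there is none. Then $q>q_{\rm P}$ means that $x_{\rm P}>0$ on the whole of $[q,1)$.

**Theorem 3.** *For spherical spins let $f\notin\mathcal E$, and suppose that the solutions with $q>q_{\rm P}$ have positive complexity at $f$. Then the local minima among them, which all obey Plefka's criterion, have the same complexity.*

## 3 Tangency equations for the TAP free energy

We explore $X(f)$ with spheres of increasing radius. Call $m\ne0$ a *tangency point* of level $f$ if

$$F(m)=Nf,\qquad\nabla F(m)+\nu m=0\quad\text{for some }\nu>0.\tag{2}$$

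These are TAP equations with a *larger* reaction term. The *index* of the point is the number of negative eigenvalues of

$$M=(A+\nu)\big|_{m^\perp}.$$

Let $n_k(f)$ be the number of tangency points of index $k$.

### 3.1 Cells

Fix $f\ne f_0$, and let $\nabla_\perp F$ be the part of the gradient orthogonal to $m$. For $m\neq0$, each of the Gaussian vectors $\nabla F$ and $(F,\nabla_\perp F)$ is non-degenerate. Hence, almost surely, all zeros of $\nabla F$ and of $(F-Nf,\nabla_\perp F)$ are non-degenerate [8, Prop. 6.5]. The solution $m=0$ is also almost surely non-degenerate. At a zero of the second map we have $\nabla F=-\nu m$ for some real $\nu$, and the Jacobian has modulus $|\nu|\,|m|\,|\det M|$. So $Nf$ is a regular value of $F$, and $\det M\ne0$.

The faces of the Ising cube play no role. For a small $\delta$, depending on the sample, $I'(1-\delta)$ exceeds every $|\partial_i(F-U)|$ on the cube. Outside $[-1+\delta,1-\delta]$, continue $I$ as a smooth even convex function on $\mathbb R$. In $F-U$, replace each $m_i$ by a smooth cutoff with values in $[-1,1]$ and slope in $[0,1]$, equal to $m_i$ on that interval.

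The new function is proper on $\mathbb R^N$, and both functions satisfy $m_i\partial_iF>0$ when $|m_i|\ge1-\delta$. Therefore all solutions and tangency points lie in the smaller cube, and both sublevel sets deformation retract onto their common part in it.

We may thus regard $X(f)$ as a compact manifold with boundary. Morse theory for $F$ shows that $\chi(f)$ is its Euler characteristic.

Now apply Morse theory to $s=|m|^2/2$, in the following form [9]. As $s$ increases, a $k$-cell is attached at each interior critical point of index $k$. A $k$-cell is also attached at each critical point of index $k$ of $s|_{\partial X}$ where $\nabla s$ points inwards. The homotopy type does not change at the other boundary critical points.

The only possible interior critical point is the origin. The relevant boundary points are those of (2), and there the Hessian of $s|_{\partial X}$ is $M/\nu$. Writing $n_+=\sum_{k\ge1}n_k$, we obtain

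$$\chi=\vartheta+\sum_k(-1)^kn_k,\qquad|\chi-b_0|\le\sum_{k\ge1}b_k\le n_+.\tag{3}$$

Moreover, at most $n_+$ valleys are not contractible.

### 3.2 The determinant

Let $p_m$ be the density of $(F,\nabla_\perp F)$ at $(Nf,0)$. The Kac–Rice formula [8, Thms. 6.2 and 6.4] gives

$$\langle n_k\rangle=\int dm\;p_m\,|m|\,\big\langle\nu\,|\det M|\,\mathbf 1\{\nu>0,\ \text{index}=k\}\ \big|\ F=Nf,\ \nabla_\perp F=0\big\rangle.\tag{4}$$

Differentiating the covariance shows that $\nabla^2H|_{m^\perp}$ is a GOE matrix independent of $H$ and $\nabla H$. The terms of $A$ proportional to $mm^T$ vanish on $m^\perp$. Hence, given $\nu$, the matrix $M$ is distributed as the restriction to $m^\perp$ of

$$Y=\operatorname{diag}(1/g_i)+a+\nu-W,$$

where $W$ is an $N\times N$ GOE matrix with $\langle W_{ij}^2\rangle=(1+\delta_{ij})\xi''/N$. The longitudinal direction has disappeared from the problem.

For $\nu\ge0$ define

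$$L=\min_{B\ge0}\Big\{\overline{\ln(1+Bg)}+\frac{(a+\nu-B)^2}{2\xi''}\Big\},\qquad G=\frac g{1+Bg}.\tag{5}$$

Since $a=\xi''\bar g$, the derivative in $B$ is $[B(1-\xi''\overline{gG})-\nu]/\xi''$. As $\overline{gG}$ decreases with $B$, the minimiser is unique and this derivative vanishes there. Thus

$$a+\nu-B=\xi''\bar G,\qquad\partial_\nu L=\bar G\le1.\tag{6}$$

At $\nu=0$ we have $B=0$ if $x_{\rm P}\ge0$ and $B>0$ otherwise. These are the two branches of [2,4]. We call the case $\nu=x_{\rm P}=0$ *marginal*. The equation for $B$ shows that

$$\xi''\,\overline{G^2}<1\quad\text{in every non-marginal case.}\tag{7}$$

Put $\Pi=e^{NL}/\prod_ig_i$. The Appendix proves the following lemma.

**Lemma 1.** *Uniformly in $m\ne0$ and $\nu\ge0$:*

*(i) $\langle\det M\rangle\ge\Pi\;\overline{gm^2}\big/[q(1+a+\nu)]>0$.*

*(ii) $Y$ fails to be positive definite with probability at most $\exp[-cN(\nu+x_{\rm P}^2)^2]$.*

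*(iii) For $\epsilon>0$ let $Z=\max(|Y|,|Y+\epsilon|)$, defined spectrally. For large $N$, $\langle(\det Z)^2\rangle^{1/2}\le C_\epsilon e^{\epsilon N}\Pi$.*

### 3.3 The Gaussian weight

At a tangency point $\nabla H=z:=y+(a+\nu)m$. The covariance of $\nabla H$ is $\xi'\mathbb 1+\xi''mm^T/N$, and $\langle H\nabla H\rangle=\xi'm$. Accordingly we set

$$Q(z)=\frac1{\xi'}\Big[\overline{z^2}-\frac{\xi''\,(\overline{zm})^2}{\xi'+q\xi''}\Big],\qquad\frac HN=\frac{\xi'\,\overline{zm}}{\xi'+q\xi''}+v\eta,\qquad v^2=\xi-\frac{q\xi'^2}{\xi'+q\xi''}.\tag{8}$$

Up to constants and powers of $N$ and $q$, the Gaussian weight in (4) is

$$(2\pi\xi')^{-N/2}\,e^{-N(Q+\eta^2)/2}.$$

If the model is not pure, then $v>0$, one integrates over $m$ and $\nu$, and the level fixes $\eta$. If it is pure, then $v=0$, we take $\eta=0$, and the level fixes $\nu$.

For $\nu\geq0$ and levels in a compact interval not containing $f_0$,

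$$Q+\eta^2\ge c\,(\overline{y^2}+\nu^2+\eta^2+1/q)-C.\tag{9}$$

Indeed, $Q\ge\overline{z^2}/(Cq)$, and $y_i$ has the sign of $m_i$. Also $Q+\eta^2\ge(H/N)^2/\xi$, and at such levels $|H|/N$ stays away from zero when $q$ is small.

At fixed $N$ we have $\langle|\det M|\rangle\le C_N(1+\nu)^N/\prod_i g_i$, so (9) makes the integrals (4) finite. By (3), $\langle\chi\rangle-\vartheta$ is given by (4) with $\det M$ in place of $|\det M|$ and no condition on the index. By Lemma 1(i) its integrand is non-negative. This proves Theorem 1.

## 4 Complexity of the valleys: saddle point calculation

For Ising spins let $\mu$ be the empirical law of the $y_i$. For a general law $\mu$ of $y$, bars denote averages with $m=\tanh y$, and $h$ is the differential entropy of $\mu$. Note that $dm/\prod_i g_i=dy$. For spherical spins $\mu$ stands simply for $q$, and polar coordinates give $h=\frac12\ln(2\pi e\,\overline{y^2})$.

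Equations (1) and (8) express $F/N$ as a function $\phi(\mu,\nu,\eta)$. Define

$$\mathcal S=h+L-\tfrac12\ln(2\pi\xi')-\tfrac12(Q+\eta^2),\qquad\Sigma(f)=\sup\{\mathcal S:\ \phi=f,\ \nu\ge0\}.\tag{10}$$

Throughout, levels are kept in a compact interval not containing $f_0$.

We have $L\le\ln(1+a+\nu)$. By (9), both the integrals and the supremum may therefore be restricted to

$$\overline{y^2}+\nu^2+\eta^2+1/q\le K,$$

at an error whose exponent tends to $-\infty$ as $K\to\infty$. This set is weakly compact, and $\phi$, $L$, $q$, $\overline{ym}$ and $x_{\rm P}$ are continuous on it.

For Ising spins take a Gaussian reference law of variance $\sigma^2>\xi'(1)$. Then $\mathcal S$ is a continuous function, minus the relative entropy, minus $(1/2\xi'-1/2\sigma^2)\overline{y^2}$. So $\mathcal S$ is upper semicontinuous, and a finite supremum is attained. Moreover, along a convergent sequence on which $\mathcal S$ converges to its value at the limit, $\overline{y^2}$ converges too.

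**Upper bounds.** Since $\det M=m^T\operatorname{adj}(Y)\,m/|m|^2$ and $Z\ge\epsilon/2$, we have $|\det M|\le(2/\epsilon)\det Z$. We insert Lemma 1(iii) in (4) and apply Sanov's theorem and Varadhan's upper bound, or Laplace's method for spherical spins. For every closed set $\mathcal C$ of triples $(\mu,\nu,\eta)$ this gives, uniformly in the level,

$$\langle\#\{\text{tangency points in }\mathcal C\}\rangle\le\exp\big[N\sup_{\mathcal C}\mathcal S+o(N)\big].\tag{11}$$

If $M$ is not positive definite, neither is $Y$. Lemma 1(ii) and the Cauchy–Schwarz inequality then give

$$\langle n_+(f)\rangle\le\exp\Big[N\sup_{\phi=f,\ \nu\ge0}\{\mathcal S-c(\nu+x_{\rm P}^2)^2\}+o(N)\Big].\tag{12}$$

The bound (11) also holds for TAP solutions, which have $\nu=0$. To see this, write $A=Y+R$, where $R$ vanishes on $m^\perp\times m^\perp$ and so has rank at most two. As $Z^{-1}Y$ is a contraction,

$$|\det A|\le(1+2\|R\|/\epsilon)^2\det Z.$$

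Given $H$ and $\nabla H$, the standardised couplings are Gaussian, with covariance at most the identity and with a mean of squared norm $N(Q+\eta^2)$. The conditional moments of $\|R\|$ are therefore bounded by polynomials in $N$ and $Q+\eta^2$, which do not affect the exponent. The Kac–Rice formula for $\nabla F$ and upper semicontinuity now yield

$$\Sigma_{\rm tot}(f)\le\Sigma(f).\tag{13}$$

**Lower bound.** Take a triple with $\phi=f$, $\nu>0$ and $\mathcal S$ finite. The integrand of $\langle\chi\rangle-\vartheta$ is non-negative, so we may restrict the integral to a neighbourhood of this triple. For Ising spins we keep the vectors $y$ that are typical for $\mu^{\otimes N}$, which fill a volume $e^{Nh+o(N)}$. Lemma 1(i) gives

$$\langle\chi(f)\rangle-\vartheta\ge e^{N\mathcal S-o(N)}.\tag{14}$$

## 5 Complexity of the valleys: the dominant saddle points

We vary $\nu$, $\eta$ and $\mu$. For Ising spins, $\mu$ is varied by the maps $y\mapsto y+\tau\varphi(y)$ with $\varphi\in C_c^\infty$, which change $h$ by $\overline{\ln(1+\tau\varphi')}$. The derivatives of $\mathcal S$ and $\phi$ along these variations are continuous under weak convergence together with convergence of $\overline{y^2}$.

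Call a triple *regular* if some variation at fixed $\nu$ has $\partial_\tau\phi\ne0$. At a maximiser of (10) let $u$ be the Lagrange multiplier, and put

$$\mathcal L=\mathcal S-u\phi,\qquad w=-\partial_\nu\mathcal L .$$

A multiplier exists if the maximiser is regular, and also if $\nu>0$, because $\partial_\nu\phi<0$. We have $w\ge0$, and $w=0$ if $\nu>0$. The case $w=0$ is the supersymmetric one.

**Lemma 2.** *There is a countable set $\mathcal E\ni f_0$ such that, if $f\notin\mathcal E$ and $\Sigma(f)$ is finite, every maximiser of (10) is regular and satisfies*

$$\nu=0,\qquad x_{\rm P}\ne0,\qquad\max(u,w)>0 .$$

*For spherical spins the same holds if (10) is restricted to $q\ge q_{\rm P}$.*

Stationarity in $\eta$ gives $\eta=uv$. This turns $-\frac12(Q+\eta^2)+uH/N$ into $-\frac12Q(z-u\xi'm)+\frac12u^2\xi$. We shall also use $\xi'\le q\xi''$ and

$$\kappa=\xi'''+\frac{\xi''}q-\frac{\xi''^2}{\xi'}\ge0 .$$

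The inequality holds because $q^2\kappa/\xi'$ is the variance of $p$ under weights proportional to $p\gamma_p^2q^p$. In particular $\kappa>0$ unless the model is pure.

### 5.1 Ising spins

Every triple of finite entropy is regular. Indeed,

$$\partial_\tau\phi=\overline{\varphi\,[yg+c_1(m+yg)+c_2mg]}$$

for certain constants $c_1,c_2$. The bracket is analytic in $y$, and letting $y\to\infty$ shows that it is not identically zero.

Use $Q(z')=\min_b\{\overline{(z'-bm)^2}/\xi'+b^2/\xi''\}$, and put $b=a+\nu+\Delta-u\xi'$ and $\zeta=(y-\Delta m)/\xi'$. Then

$$\begin{aligned}\mathcal L={}&h+\overline{\ln(1+Bg)}-\tfrac12\xi'\,\overline{\zeta^2}-u\bar I-\tfrac12\ln(2\pi\xi')+\frac{(a+\nu-B)^2-b^2}{2\xi''}\\&+\tfrac12u^2\xi+\tfrac12u\,[\xi(1)-\xi-(1-q)\xi'],\end{aligned}$$

evaluated where it is stationary in $B$ and $\Delta$. The equation for $\Delta$ is $b=\xi''\overline{\zeta m}$. Together with (6) it gives

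$$w=\overline{\zeta m}-\bar G,\qquad\Delta+B=\xi''w+u\xi'.\tag{15}$$

Let $\lambda$ be the derivative of $\mathcal L$ with respect to its explicit dependence on $q$, at fixed $B$ and $\Delta$:

$$2\lambda=\xi''\big(\overline{\zeta^2}-1/\xi'\big)-2a'w+2u\xi''(\bar G+w)+\xi'''w(2\bar G+w)+u^2\xi'-ua.\tag{16}$$

Stationarity for all $\varphi$ gives the weight of Bray and Moore [2],

$$\mu(dy)\propto(1+Bg)\exp\big(-\tfrac12\xi'\zeta^2-uI+\lambda m^2\big)\,dy .$$

Pass to the variable $x=y+Bm$, for which $dm/dx=G$. By (15), the density of $x$ has logarithmic derivative $-\zeta+G\psi$, where

$$\psi=\xi''w\,\zeta+\omega m,\qquad\omega=2\lambda-u\Delta .$$

Its tails are Gaussian, so we may integrate by parts:

$$\overline{d\varphi/dx}=\overline{\zeta\varphi}-\overline{G\psi\varphi}.\tag{17}$$

The choice $\varphi=m$ gives

$$w=\overline{G\psi m}.\tag{18}$$

The choice $\varphi=\zeta$ gives $\overline{\zeta^2}-1/\xi'=\overline{G\psi\zeta}-(\Delta+B)\bar G/\xi'$. Inserting this in (16) and using (6) and (15), we find

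$$\omega=u\nu+\xi''\,\overline{G\psi\zeta}+w\Big[u\xi''-\frac{\xi''^2\bar G}{\xi'}-2a'+\xi'''(2\bar G+w)\Big].\tag{19}$$

If $w=0$, then $\psi=\omega m$, so (18) gives $\omega=0$. Hence

$$w=0\quad\Longrightarrow\quad\psi=0,\quad u\nu=0,\quad\zeta=x/\xi'-um.\tag{20}$$

*Marginal maximisers.* Here $B=0$, $G=g$ and $\overline{g^2}=1/\xi''$. Take $\varphi=g\psi$ in (17). Using $dg/dx=-2mg$ and (18), we get

$$-2w+\frac{\xi''w(1-q)}{\xi'}-\frac{w\Delta}{\xi'}+\frac\omega{\xi''}=\overline{g\psi\zeta}-\overline{g^2\psi^2}.$$

Substitute (15), (19) and $a'=-\xi''+(1-q)\xi'''$. All terms linear in $w$ cancel, leaving $\overline{g^2\psi^2}=w^2(1/q-\kappa/\xi'')$. By (18) this reads

$$\overline{(g\psi-wm/q)^2}+\frac\kappa{\xi''}\,w^2=0.\tag{21}$$

Thus $g\psi=wm/q$ for all $y$, and $y\to\infty$ gives $w=0$. By (20),

$$\mu(dy)\propto(\cosh y)^u\,e^{-y^2/2\xi'(q)}\,dy.$$

For fixed $q$, the average of $m^2$ under this law increases from $0$ to $1$ with $u$, and its derivative $\operatorname{Cov}(m^2,\ln\cosh y)$ is positive. The equation $\overline{m^2}=q$ therefore defines an analytic function $u(q)$ on $(0,1)$. Along this curve $x_{\rm P}$ is analytic, and it is positive near $q=1$ because $\overline{g^2}\le1-q$. So it has countably many zeros. Each zero determines $\mu$ and $\eta$, and hence a level. These levels and $f_0$ form $\mathcal E$.

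*Non-marginal maximisers.* Suppose $w=0$ and $u\le0$. By (20), the density of $x$ is even and minus its logarithm has second derivative at least $1/\xi'$. The Brascamp–Lieb inequality [10] then bounds the variance of any $\varphi(x)$ by $\xi'\,\overline{(d\varphi/dx)^2}$. With $\varphi=m$ and (7),

$$q\le\xi'\,\overline{G^2}\le q\,\xi''\,\overline{G^2}<q,$$

which is absurd. Hence $w=0$ implies $u>0$, and then $\nu=0$ by (20). If $w>0$, then $\nu=0$ as noted above. This proves Lemma 2 for Ising spins.

### 5.2 Spherical spins

Put $d=1/(1-q)+a+\nu$, so that $z=dm$. By (6), $d=1/G+\xi''G$. Now

$$\begin{aligned}\mathcal L={}&\frac12+\frac12\ln\frac q{\xi'}+\Omega-\frac{q(d-u\xi')^2}{2(\xi'+q\xi'')}+\frac{u^2}2\xi\\&+\frac u2\big[\ln(1-q)+\xi(1)-\xi-(1-q)\xi'\big],\end{aligned}$$

where $\Omega=-\ln G+\xi''G^2/2$. From (5), $\partial_d\Omega=G$ and $\partial_{\xi''}\Omega=-G^2/2$. Differentiation in $\nu$ gives

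$$u\xi'=d-(G+w)(\xi'/q+\xi'').\tag{22}$$

Differentiating in $q$ and using (22), we find

$$2\partial_q\mathcal L=u\nu+w\Lambda+\kappa w^2,\tag{23}$$

where

$$\Lambda=2\xi'''(G-1+q)-\frac{2x_{\rm P}}{(1-q)^2}+\Big(\frac{\xi''}{\xi'}-\frac1q\Big)\frac{1-\xi''G^2}G.$$

With or without the constraint $q\ge q_{\rm P}$, a maximiser with a multiplier has $\partial_q\mathcal L\le0$.

If the model is not pure, every triple is regular, by variation of $\eta$. At a marginal maximiser $\Lambda=0$, so (23) forces $w=0$. There are finitely many zeros $q$ of $x_{\rm P}$, and for each of them (22) fixes $u$, hence $\eta$ and the level. These levels and $f_0$ form $\mathcal E$.

If the model is pure, $\phi$ at $\nu=0$ is a non-constant analytic function of $q$. Let $\mathcal E$ consist of $f_0$, the critical values of this function, and its values at the zeros of $x_{\rm P}$.

In both cases, for $f\notin\mathcal E$ no maximiser is marginal, and those with $\nu=0$ are regular. If $w=0$, then (22) and (7) give

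$$u\xi'G=1-G^2\xi'/q\ge1-\xi''G^2>0 .$$

So $u>0$, and (23) forces $\nu=0$. If $w>0$, again $\nu=0$. Lemma 2 is proved.

## 6 Complexity of the valleys: shape and depth

Let $f\notin\mathcal E$ and $\Sigma_{\rm tot}(f)>0$. By (13), $\Sigma(f)>0$.

### 6.1 Shape

A maximiser is regular. By the implicit function theorem it is a limit of triples with $\phi=f$ and $\nu>0$, along which $\mathcal S\to\Sigma(f)$. So (11) and (14) give

$$\langle\chi(f)\rangle=e^{N\Sigma(f)+o(N)}.\tag{24}$$

No maximiser is marginal, so the supremum in (12), which is attained, is smaller than $\Sigma(f)$. Thus $\langle n_+\rangle\le e^{-cN}\langle\chi\rangle$. With (3) this proves the first two items of Theorem 2(b).

### 6.2 Depth

We first show that there are $K,\epsilon_1>0$ such that

$$\mathcal S<\Sigma(f)\quad\text{whenever}\quad\phi=f-t,\quad0<t\le\epsilon_1,\quad\nu\ge Kt.\tag{25}$$

Otherwise there are triples with $\mathcal S\ge\Sigma(f)$, $t_j\to0$ and $\nu_j/t_j\to\infty$. A subsequence converges, together with $\overline{y^2}$, to a maximiser. In particular $\nu_j\to0$. Let $\tau$ be a variation with $\partial_\tau\phi\ne0$ at the limit. By Lemma 2 one of the following applies.

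* If $u>0$, use $\tau$ to bring the $j$-th triple to level $f$. This changes $\mathcal S$ by $ut_j+o(t_j)$.
* If $w>0$, set $\nu$ to zero and use $\tau$ to reach level $f$. This changes $\mathcal S$ by $w\nu_j+ut_j+o(\nu_j)$.

In either case the change is positive for large $j$. This contradicts the definition of $\Sigma(f)$ and proves (25).

It is enough to treat $\epsilon\le\epsilon_1$. Let $V$ be a valley that does not contain the origin and that reaches the level $N(f-\epsilon)$. For $0<t<\epsilon$ put

$$q_V(t)=\min\{q(m):\ m\in V,\ F(m)\le N(f-t)\}.$$

This function is non-decreasing, with values in $[0,1]$. For all but finitely many $t$, a minimiser is a tangency point of level $f-t$. Moving it radially changes $F/N$ by $-\nu\,dq/2$. Therefore $q_V'(t)\ge2/\nu$ almost everywhere.

Let $J=[\epsilon e^{-K},\epsilon]$, so that $\int_J2\,dt/(Kt)=2$. The set of $t\in J$ where $q_V'(t)\ge2/(Kt)$ contributes at most $\int q_V'\le1$ to this integral. At almost every other $t\in J$, the valley contains a tangency point of level $f-t$ with $\nu\ge Kt$. Since valleys are disjoint, the number of such $V$ is at most

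$$\int_J\frac{2\,dt}{Kt}\ \#\{\text{tangency points of level }f-t\text{ with }\nu\ge Kt\}.$$

The conditions $t\in J$ and $\nu\ge Kt$ define a closed set. By (11) and (25), the average of this integral has exponent smaller than $\Sigma(f)$. The valley of the origin adds at most one. This completes Theorem 2(b).

Each of the remaining valleys has its lowest point at a local minimum with $f-\epsilon<F/N\le f$. Hence $\Sigma_{\min}(f)\ge\Sigma(f)$. With (13) and (24) this proves (a) and (c).

### 6.3 Plefka's criterion

To prove Theorem 3, restrict (4) and (10) to $q\ge q_{\rm P}$. By Lemma 2 the maximisers have $x_{\rm P}\ne0$, so they lie in $q>q_{\rm P}$. All the variations used above are thus still allowed, and (11)–(14) and (25) hold for the restricted counts. In (14) the left side becomes the average of the restricted sum $\sum_k(-1)^kn_k$.

A 1-cell joins at most two components, and a cell of higher dimension joins none. So at least $n_0-n_1$ valleys lie entirely in $\{q>q_{\rm P}\}$, where now only tangency points in that region are counted. The argument of Section 6.2 applies to these valleys and supplies the required minima.

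### 6.4 A typical sample of the pure spherical model

Let $\mathcal N(E)$ be the number of critical points of $H$ on the sphere $q=1$ with $H>NE$, and let $E_{\rm th}=2\sqrt{\xi''(1)}/p$. We use two known facts for $p\ge3$.

* The limit of $N^{-1}\ln\langle\mathcal N(E)\rangle$ exists, is strictly decreasing for $E\ge E_{\rm th}$, and vanishes at some $E_{\rm gs}>E_{\rm th}$ [11].
* For $E_{\rm th}<E<E_{\rm gs}$, $\mathcal N(E)/\langle\mathcal N(E)\rangle\to1$ in probability [12, Thm. 1].

Write $F/N=-q^{p/2}E+r(q)$, where $NE=H(m/\sqrt q)$, and put $E_f(q)=(r(q)-f)q^{-p/2}$. A tangency point consists of a critical point of $H$ on the sphere, with some value $NE$, and a $q$ with $E_f(q)=E$ and $E_f'(q)<0$.

The function $E_f$ is analytic, has no critical points near $q=0$ or $q=1$, and tends to $+\infty$ as $q\to1$. The number of admissible $q$ is therefore a bounded step function of $E$, whose support begins at a critical value $E^*$ of $E_f$. At the corresponding $q$ we have $\nu=0$, that is,

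$$pq^{p/2-1}E^*=\frac1{1-q}+(1-q)\xi''\ge2\sqrt{\xi''}=pq^{p/2-1}E_{\rm th}.$$

Equality would mean $x_{\rm P}=0$ and $f\in\mathcal E$, so $E^*>E_{\rm th}$. For some integer $j\ge1$ and some $\delta>0$, almost surely

$$n_0+n_+=j\,\mathcal N(E^*)+O\big(\mathcal N(E^*+\delta)\big).$$

Since $\Sigma(f)>0$, we have $E^*<E_{\rm gs}$. Thus $n_0+n_+$, divided by its mean, tends to $1$ in probability. Section 6.1 and (3) now give Theorem 2(d).

## 7 Conclusion and Discussion

Under the hypotheses of Theorem 2, dropping the modulus changes the object being counted from solutions to valleys, and leaves the annealed complexity unchanged. The hypotheses are not empty for Ising spins, since Section 6 uses only $\Sigma(f)>0$. Take $\xi=\beta^2\xi_0$ and $\nu=\eta=0$, and let $y/\beta$ be a centred Gaussian of variance $\xi_0'(1)$ conditioned to avoid $[-\delta,\delta]$. Using $L\ge0$ and letting $\beta\to\infty$ and then $\delta\to0$, we get

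$$\liminf\mathcal S\ge\frac{\xi_0''(1)}{\pi[\xi_0'(1)+\xi_0''(1)]}>0.$$

By regularity, $\Sigma$ is then positive on an interval of levels at all sufficiently low temperatures.

The results also clarify a disagreement. Bray and Moore [13] argued from $x_{\rm P}>0$ that their calculation counts minima, and [4] objected that this condition is not sufficient. By Theorem 2(c), it is sufficient when applied to the *globally dominant* saddle points. If they all have $x_{\rm P}>0$, the solutions violating the criterion are subdominant by (11), and the physical minima have the full complexity. The unstable branch exhibited in [4] dominates only after a more numerous family of minima with $x_{\rm P}<0$ has been removed. In that example the condition $q>q_{\rm P}$ selects exactly the branch retained in [4], and Theorem 3 extends this prescription to every spherical mixture.

The closest earlier work concerns the Sherrington–Kirkpatrick model. Aspelmeier, Bray and Moore [14] argued, from a vanishing isolated eigenvalue, that minima and index-one saddles come in pairs and share the Bray–Moore complexity. Such pairs were observed numerically in [15]. Reference [14] also follows solutions under a change of the reaction term, which traces the curves on which our tangency points lie. Parisi and Rizzo [16], extending Kurchan's argument [6], concluded that the prefactor of the signed count vanishes to all orders in $1/N$ at each free energy. Theorem 2(a) shows that, for the integrated count, the cancellation is not exponential.

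Expression (10) at $\nu=0$ is the classical functional of [2,3] and is not claimed as new. Rigorous Kac–Rice bounds and determinant asymptotics for it appear in [17,18], and a recent treatment of the modulus by supersymmetry breaking in [19]. Rigorous complexity results for the generalized TAP free energy, which is a different functional, are in [20,21]. To our knowledge none of these works determines the sign of the mean Euler characteristic or the number and topology of the valleys.

Several tools are borrowed. Restricting a fixed Morse function to a random level set is a method of Gayet and Welschinger [22], used for Euler characteristics of disordered systems in [23]. The positivity of the bulk of the Hessian at large $N$ is due to Plefka [5]. The induction behind Lemma 1(i) is that of Heilmann and Lieb for matching polynomials [24].

Apart from Theorem 2(d), all our statements are annealed. We have not treated the exceptional levels, and we have not determined the sign of $x_{\rm P}$ at the Ising maximisers.

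## Appendix

We prove Lemma 1. By (6), the diagonal entries of $\langle Y\rangle$ are

$$d_i=1/g_i+a+\nu=1/G_i+\xi''\bar G.$$

**(i)** Let $P_S$ be the average of the principal minor of $Y$ on a set $S$ of sites. Expanding along row and column $i\in S$ gives

$$P_S=d_iP_{S\setminus i}-\frac{\xi''}N\sum_{j\in S\setminus i}P_{S\setminus\{i,j\}},\qquad P_\emptyset=1.\tag{A1}$$

We claim that $P_S\ge P_{S\setminus i}/G_i>0$. By induction on $|S|$, the subtracted term is at most $\xi''\bar G\,P_{S\setminus i}$. This is exactly compensated by the second term of $d_i$, which proves the claim.

Write $P=\langle\det Y\rangle$, and $P^{(i)}$ for the averaged minor without site $i$. Then

$$\partial_\nu\ln P=\sum_iP^{(i)}/P\le N\bar G=\partial_\nu\ln\Pi.$$

Both $P$ and $\Pi$ are asymptotic to $\nu^N$ as $\nu\to\infty$, so $P\ge\Pi$.

The law of $Y$ is invariant under conjugation by diagonal sign matrices, so $\langle\operatorname{adj}Y\rangle$ is diagonal. Hence

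$$\langle\det M\rangle=\sum_im_i^2P^{(i)}/|m|^2.$$

By (A1), $P^{(i)}\ge P/d_i\ge Pg_i/(1+a+\nu)$. This gives (i).

**(ii)** For $|r|\le\frac12$ let $\Gamma=\operatorname{diag}[g_i/(1-rg_i)]$, so that $Y=\Gamma^{-1}+r+a+\nu-W$. Let $\mathbf n$ be a standard Gaussian vector. On the unit sphere, the increments of $x^TWx$ have variance no larger than those of $2\sqrt{\xi''/N}\,\mathbf n\cdot x$. The Sudakov–Fernique inequality gives

$$\Big\langle\max_{|x|=1}x^T(W-\Gamma^{-1})x\Big\rangle\le\Big\langle\max_{x\in\mathbb R^N}\big(2\sqrt{\xi''/N}\,\mathbf n\cdot x-x^T\Gamma^{-1}x\big)\Big\rangle=\frac{\xi''}N\operatorname{Tr}\Gamma .$$

It follows that $\langle\lambda_{\min}(Y)\rangle\ge\nu+rx_{\rm P}-2\xi''r^2$. Taking $r$ to be a small multiple of $x_{\rm P}$ gives

$$\langle\lambda_{\min}(Y)\rangle\ge\nu+cx_{\rm P}^2.\tag{A2}$$

By Gaussian concentration, $\lambda_{\min}$ falls $\delta$ below its mean with probability at most $e^{-N\delta^2/4\xi''}$. This gives (ii).

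**(iii)** Let $\ell$ be a centred Gaussian variable of variance $\xi''/N$. Then $P=\langle\prod_j(d_j+i\ell)\rangle$, because these averages also satisfy (A1). Shift the contour of $\ell$ by $i\xi''\bar G$, and use $|1/G_j+i\ell|\le G_j^{-1}e^{G_j^2\ell^2/2}$. For $\nu>0$ this yields

$$P\le\Pi\,\big(1-\xi''\overline{G^2}\big)^{-1/2}\le\Pi\sqrt{1+a/\nu}.\tag{A3}$$

The last step uses $\xi''\overline{G^2}\le\xi''\overline{gG}=1-\nu/B$ and $B\le a+\nu$.

The function $\ln\max(|\lambda|,|\lambda+\epsilon|)$ is $2/\epsilon$-Lipschitz. So $\ln\det Z$ is a Lipschitz function of the standardised entries of $W$, with a constant independent of $N$. Gaussian concentration gives

$$\langle(\det Z)^2\rangle^{1/2}\le C_\epsilon\langle\det Z\rangle.$$

We always have $|\det(Y+\epsilon)|\le\det Z$. Moreover $\det(Y+\epsilon)=\det Z$ when $\lambda_{\min}(Y)\ge-\epsilon/2$, and by (A2) this event has probability at least $1-e^{-c\epsilon^2N}$. The Cauchy–Schwarz inequality then gives $\langle\det Z\rangle\le2\langle\det(Y+\epsilon)\rangle$ for large $N$. Applying (A3) at $\nu+\epsilon$ and using $\partial_\nu L\le1$ proves (iii).
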